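# ON UNIQUE IDENTIFICATION OF PIEZOELECTRIC MATERIAL PARAMETERS FROM A SINGLE RING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kuess and Walther test their structure-exploiting Quasi-Newton method by recovering three coupling constants of a Rayleigh-damped piezoelectric ring from the magnitude of its electrode charge. This paper asks how much of the material these data determine. We consider a homogeneous ring of known geometry and density with electrodes covering both flat faces. We prove that the charge magnitude on any frequency interval determines all ten elastic, piezoelectric and dielectric constants as well as both damping parameters. Uniqueness is global within an explicit open set. This set is defined by sign and order conditions typical of piezoceramics, a mild thinness condition, and positive Rayleigh parameters with product less than one. The proof rests on a singularity of the analytically continued charge, whose logarithmic term is generated by the edges of the ring and is computed explicitly. On the same set, almost every choice of 25 frequencies gives an injective forward operator, with Hölder stability on compact subsets.

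*2020 Mathematics Subject Classification.* 35R30, 74F15, 74G75, 65J22.

*Key words and phrases.* Parameter identification, piezoelectricity, global uniqueness, Rayleigh damping, inverse problems.

## 1. INTRODUCTION

Material parameters are often identified by fitting a simulated response to a measured one. A convergent optimization method delivers the true parameters only if no other parameters produce the same response. For a poled piezoceramic with Rayleigh damping, there are four groups of unknowns.

- Elasticity: the stiffness constants $c_{11},c_{12},c_{13},c_{33},c_{44}$.
- Coupling: the piezoelectric constants $e_{15},e_{31},e_{33}$.
- Permittivity: the constants $\varepsilon_{11},\varepsilon_{33}$.
- Damping: the Rayleigh parameters $\alpha,\beta$.

Kuess and Walther [10] apply their regularized structure-exploiting Powell-Symmetric-Broyden (RSE-PSB) method to

$$J(p)=\tfrac12\|F(p)-y^\delta\|^2,\qquad F(p)=\big(\log|Q_\omega(p)|\big)_{\omega\in\mathcal W}. \tag{1.1}$$

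Here, $Q_\omega$ is the charge on an electrode of a ring driven at the angular frequency $\omega$. The set $\mathcal W$ is finite, and only the three coupling constants are unknown. They observe convergence to the true parameters even from a distant initial guess, but do not discuss injectivity of $F$. This leads to the following question.

*Which of the twelve parameters are determined by the single real curve $\omega\mapsto|Q_\omega|$?*

There are reasons to expect only a few. The phase is not observed, and only one voltage pattern is applied. Moreover, $c_{44}$, $e_{15}$ and $\varepsilon_{11}$ do not occur in the classical one-dimensional formulas for radial and thickness vibrations. Nevertheless, we show that all twelve parameters are determined under Assumptions 2.1 below.

**Related Work.** The standard characterization procedure [6] uses several specimens of different shapes. Recovering the full tensors from impedance data by means of the PDE model was studied in [8, 12]. The closest work to ours is [8], where losses are modeled by complex parameters and well-posedness of the forward problem is proved. Unique solvability of the inverse problem is described there as hardly verifiable. Similarly, full parameter sets of discs are fitted in [3], with the caveat that uniqueness is not guaranteed. Special electrode patterns were designed in [4, 11] to raise the sensitivity to weakly visible parameters. Well-posedness of time-dependent models and properties of the associated forward operators are treated in [5, 7, 9]. We know of no earlier uniqueness theorem for the impedance curve of a three-dimensional specimen, even for the three coupling constants alone.

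Several tools used below are classical. Recovering the phase is the minimum-phase principle of network theory [2]. The hyperbolic tangent in Section 3 is the familiar thickness response, see [6]. The logarithmic edge energy in Section 4 is analogous to the divergent dissipation in Taylor's scraping flow [14]. The passage from a curve to $2n+1$ generic samples for $n$ analytic parameters is due to Sontag [13].

**Contribution.** Our main result, Theorem 5.1, is global uniqueness of all twelve parameters under Assumptions 2.1. The theorem also covers the three-parameter problem of [10], under weaker assumptions. The main new ingredient is an expansion of the charge near the complex frequency at which the damped stiffness vanishes. Its second term depends strictly monotonically on $e_{15}$ and involves no elastic or dielectric constant. Theorem 5.3 then gives injectivity and stability for generic finite frequency sets. All results concern the PDE model rather than its discretization, and the proofs need $\beta>0$.

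**Structure of the paper.** Section 2 introduces the model, recovers the phase and evaluates the static response. Section 3 analyzes high frequencies, and Section 4 the singularity caused by the damping. Section 5 combines these results to prove uniqueness and stability. Section 6 concludes.

## 2. THE CHARGE FUNCTION OF A PIEZOELECTRIC RING

Let the cross-section $\Omega=(a,b)\times(0,h)$, with $0<a<b$, and the density $\rho>0$ be known. We take the *faces* $z=0$ and $z=h$ as electrodes. The *lateral sides* $r=a$ and $r=b$ carry no charge, and the whole boundary is traction free. Integrals written without a differential are taken over $\Omega$ with respect to $r\,dr\,dz$. We write $\|\cdot\|$ for the corresponding $L^2$ norm, $|\Omega|:=\int1$ and $Dv:=r^{-1}\partial_r(rv)$.

As in [10], the strain of $v=(v_r,v_z)$ is

$$\mathcal Bv=(\partial_rv_r,\ v_r/r,\ \partial_zv_z,\ Sv)^T,\qquad Sv:=\partial_zv_r+\partial_rv_z.$$

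The material matrices are real and constant, with $\varepsilon=\operatorname{diag}(\varepsilon_{11},\varepsilon_{33})$ and

$$c=\begin{pmatrix}c_{11}&c_{12}&c_{13}&0\\c_{12}&c_{11}&c_{13}&0\\c_{13}&c_{13}&c_{33}&0\\0&0&0&c_{44}\end{pmatrix},\qquad e=\begin{pmatrix}0&0&0&e_{15}\\e_{31}&e_{31}&e_{33}&0\end{pmatrix}.$$

We collect the unknowns in $p\in\mathbb R^{12}$.

**Assumptions 2.1.**

- **A1** The matrices $c$ and $\varepsilon$ are positive definite, $c_{13}>0$ and $c_{44}<\min\{c_{11},c_{33}\}$.
- **A2** It holds that $e_{15}>0$, $e_{33}>0$, $e_{31}\ne0$ and $e_{15}+e_{31}>0$.
- **A3** It holds that $\alpha,\beta>0$ and $\alpha\beta<1$.
- **A4** It holds that $e_{31}<0$ and $\max\{c_{11}/c_{33},\,e_{31}^2/e_{33}^2\}<\Lambda:=\dfrac{3(a^2+b^2)}{2h^2}$.

The ring in [10] has $\Lambda>70$. For that ring, A1, A2 and A4 hold for the commonly tabulated values of PZT-5A, which are approximately $(c_{11},c_{12},c_{13},c_{33},c_{44})=(121,75,75,111,21)$ GPa and $(e_{15},e_{31},e_{33})=(12.3,-5.4,15.8)$ C/m². The inequality $\alpha\beta<1$ says that the damping ratio $(\alpha/\omega+\beta\omega)/2$ is below one at some frequency.

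Throughout Sections 2–4 we assume A1–A3. Generic constants may depend on $p$, $\rho$ and $\Omega$.

We first eliminate the electric potential. Let $V=H^1(\Omega,\mathbb C^2)$, and let $H^1_f$ consist of the $H^1$ functions vanishing on both faces. For $v\in V$, define $\psi_v\in H^1_f$ by

$$\int\varepsilon\nabla\psi_v\cdot\nabla\varphi=\int e\mathcal Bv\cdot\nabla\varphi\qquad\text{for all }\varphi\in H^1_f.$$

We identify the symmetric bilinear forms

$$M(u,v)=\int u\cdot v,\qquad K(u,v)=\int c\mathcal Bu\cdot\mathcal Bv,\qquad N(u,v)=\int\varepsilon\nabla\psi_u\cdot\nabla\psi_v$$

with operators from $V$ to $V^*$. We abbreviate $K[v]:=K(v,\bar v)$, and likewise for other forms. Then $0\le N[v]\le CK[v]$. For real $v$,

$$N[v]=\max_{\psi\in H^1_f\text{ real}}\Big\{2\int e\mathcal Bv\cdot\nabla\psi-\int\varepsilon\nabla\psi\cdot\nabla\psi\Big\}. \tag{2.1}$$

Note that $\psi_v=0$, and hence $Nv=0$, whenever $e\mathcal Bv$ is vertical and independent of $z$. Furthermore, set

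$$f:=f_1+f_3,\qquad f_1(v):=e_{31}\int Dv_r,\qquad f_3(v):=e_{33}\int\partial_zv_z,$$

$$m=m(s):=\rho s(s+\alpha),\qquad d=d(s):=1+\beta s,\qquad A=A(s):=mM+dK+N.$$

For $s=i\omega$ and the Dirichlet lift $z$, the weak system (5.6) in [10] states that the potential is $z+\psi_{\hat u}$ and that $A\hat u=-f$. Testing the electric displacement with $\nabla z$ gives the electrode charge. For a known voltage $\hat\phi^e\neq0$, the result is $Q_\omega=-2\pi\hat\phi^eh^{-2}q(i\omega)$, where

$$q(s):=q_\infty+\langle f,A(s)^{-1}f\rangle,\qquad q_\infty:=\varepsilon_{33}|\Omega|. \tag{2.2}$$

The forms $K$, $N$ and the functional $f$ annihilate the translation $(0,1)$. By Korn's inequality, $K$ is coercive on the $M$-orthogonal complement $V_0$ of this translation. We read (2.2) on $V_0$, which makes no difference if $m\ne0$. If $m,d>0$, then for real $g\in V^*$ we write

$$|g|_A^2:=\langle g,A^{-1}g\rangle=\max_{v\in V\text{ real}}\{2g(v)-A[v]\}. \tag{2.3}$$

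**Lemma 2.2** (Analytic continuation and phase retrieval)**.** The function $q$ is meromorphic on $\mathbb C\setminus(-\infty,-1/\beta]$. In the half-plane $\operatorname{Re}s\ge0$, it has neither poles nor zeros and tends to $q_\infty$ as $|s|\to\infty$. The function $\log|q(i\omega)|$ is real analytic in $(p,\omega)$. If two parameter vectors satisfy $|q(i\omega)|=|\tilde q(i\omega)|$ on a nonempty open interval, then $q=\tilde q$ on their common domain.

*Proof.* For $d\notin(-\infty,0]$, the form $d^{-1/2}(dK+N)$ has coercive real part on $V_0$. Moreover, $M$ is compact and $A(0)$ is invertible. Hence, the analytic Fredholm theorem gives the first claim.

For $\operatorname{Re}s\ge0$ and $s\ne0$, we have $\operatorname{Re}(A[v]/s)\ge\beta K[v]$. Thus, $u=A^{-1}f$ exists and is of order $1/|s|$. Since $\overline{q(s)}=q_\infty+A[u]$, we obtain $\operatorname{Re}(\overline{q(s)}/s)\ge\beta K[u]>0$. Also, $q(0)>0$. Joint analyticity follows because $A$ and $f$ depend analytically on $(p,s)$.

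Equality of the moduli therefore extends to all real $\omega$. The maximum principle for $q/\tilde q$ and $\tilde q/q$ in the right half-plane shows that $q/\tilde q$ is a unimodular constant. It is positive at $s=0$ and hence equals one. □

Define $d_{31}$ and $d_{33}$ by

$$(c_{11}+c_{12})d_{31}+c_{13}d_{33}=e_{31},\qquad 2c_{13}d_{31}+c_{33}d_{33}=e_{33}. \tag{2.4}$$

The determinant $\Delta:=(c_{11}+c_{12})c_{33}-2c_{13}^2$ is positive by A1. Set

$$I_0:=|\Omega|\,(2e_{31}d_{31}+e_{33}d_{33}),\qquad I_1:=\frac{|\Omega|h^2}{12}\,(4\Lambda d_{31}^2+d_{33}^2). \tag{2.5}$$

**Lemma 2.3** (Static response)**.** Let $E(s):=q(s)-q_\infty-I_0/d(s)$. Then $E(0)=0$ and $E(s)/m(s)\to-I_1$ as $s\to0$. Furthermore, $-\alpha$ is the smallest zero of $E$ in $(-1/\beta,0]$.

*Proof.* The field $u_0=(d_{31}r,\ d_{33}(z-h/2))\in V_0$ satisfies $Ku_0=f$, $Nu_0=0$, $f(u_0)=I_0$ and $M[u_0]=I_1$. Inserting $f=(Au_0-mMu_0)/d$ into (2.2) yields

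$$E=-\frac{m}{d^2}I_1+\frac{m^2}{d^2}\langle Mu_0,A^{-1}Mu_0\rangle.$$

Since $A$ is invertible on $V_0$ at $s=0$ and $s=-\alpha$, this proves the first two claims and $E(-\alpha)=0$. On $(-1/\beta,-\alpha)$ we have $m,d>0$. There, the nonzero field $u=A^{-1}f$ satisfies $q-q_\infty<2f(u)-dK[u]\le I_0/d$. Hence, $E<0$ on this interval. □

## 3. THE RESPONSE AT HIGH FREQUENCIES

For $T\ge1$, let $\|v\|_T^2:=K[v]+T^2M[v]$, with dual norm $\|\cdot\|_{T,*}$. Suppose that a functional $g$ has a volume density $G_\Omega$ and a boundary density $G_\partial$, both with respect to the weight $r$. Korn's inequality and the trace estimate $\|v\|_{L^2(\partial\Omega)}^2\le C\|v\|\|v\|_{H^1}$ give

$$\|g\|_{T,*}\le T^{-1}\|G_\Omega\|+CT^{-1/2}\|G_\partial\|_{L^2(\partial\Omega)}. \tag{3.1}$$

Below, $\pm$ denotes the sign of the outer normal. The functional $f_1$ has only the lateral density $\pm(e_{31},0)$, and $f_3$ has only the face density $\pm(0,e_{33})$. For smooth $u$, the boundary density of $Ku$ is the traction. Its volume density is $-\mathcal Lu$, where

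$$\mathcal Lu=\begin{pmatrix}c_{11}\partial_rDu_r+c_{44}\partial_z^2u_r+(c_{13}+c_{44})\partial_r\partial_zu_z\\ c_{44}D\partial_ru_z+c_{33}\partial_z^2u_z+(c_{13}+c_{44})\partial_zDu_r\end{pmatrix}. \tag{3.2}$$

For $\operatorname{Re}\kappa\ge1$, let $R_\kappa:=(K+\kappa^2M)^{-1}$. Let $Y(r)$ and $W(z)$ solve

$$\begin{aligned}c_{11}Y''&=\kappa^2Y,& c_{11}Y'&=e_{31}\sqrt r&&\text{at }r=a,b,\\ c_{33}W''&=\kappa^2W,& c_{33}W'&=e_{33}&&\text{at }z=0,h,\end{aligned} \tag{3.3}$$

and put $U:=r^{-1/2}Y$. The explicit solutions show that

$$\begin{aligned}|\kappa Y|+|Y'|&\le C\exp\big(-\operatorname{Re}\kappa\,\operatorname{dist}(r,\{a,b\})/\sqrt{c_{11}}\big),\\ |\kappa W|+|W'|&\le C\exp\big(-\operatorname{Re}\kappa\,\operatorname{dist}(z,\{0,h\})/\sqrt{c_{33}}\big).\end{aligned} \tag{3.4}$$

They also give $f_1(U,0)=\Phi_1(\kappa)/\kappa$ and $f_3(0,W)=\Phi_3(\kappa)/\kappa$, where

$$\Phi_1(\kappa):=\mu_1\frac{\cosh(\tau_1\kappa)-\vartheta}{\sinh(\tau_1\kappa)},\qquad\Phi_3(\kappa):=\mu_3\tanh\frac{\tau_3\kappa}2,\qquad\vartheta:=\frac{2\sqrt{ab}}{a+b}<1,$$

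$$\mu_1:=\frac{h(a+b)e_{31}^2}{\sqrt{c_{11}}},\quad\tau_1:=\frac{b-a}{\sqrt{c_{11}}},\quad\mu_3:=\frac{(b^2-a^2)e_{33}^2}{\sqrt{c_{33}}},\quad\tau_3:=\frac h{\sqrt{c_{33}}}. \tag{3.5}$$

Define the residuals $g_1$ and $g_3$ by

$$(K+\kappa^2M)(U,0)=f_1+g_1,\qquad(K+\kappa^2M)(0,W)=f_3+g_3. \tag{3.6}$$

The functional $g_1$ has the volume density $(3c_{11}U/(4r^2),0)$, the lateral density $\pm((c_{12}-c_{11}/2)U/r,0)$ and the face density $\pm(0,c_{13}DU)$. The functional $g_3$ has only the lateral density $\pm(c_{13}W',0)$. For real $\kappa\to\infty$, estimates (3.1) and (3.4) therefore yield

$$\|g_1\|_{\kappa,*}+\|g_3\|_{\kappa,*}=O(\kappa^{-1}),\qquad g_1(U,0)=O(\kappa^{-2}). \tag{3.7}$$

We now show that $\Phi:=\Phi_1+\Phi_3$ can be read off from

$$H(s):=d(s)(q(s)-q_\infty)=\big\langle f,\big(K+\tfrac mdM+\tfrac1dN\big)^{-1}f\big\rangle.$$

For large real $k$, let $s_k$ be the root of larger modulus of $m(s)=(1+ik)^2d(s)$. It depends only on $k,\rho,\alpha,\beta$. It is not real and satisfies $|d(s_k)|\ge k^2/C$. We write $\operatorname{Av}_T$ for the mean over $k\in[T,2T]$. Taking this mean lets us avoid a description of the waves diffracted at the edges.

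**Lemma 3.1** (Travel times)**.** As $T\to\infty$, it holds that

$$\operatorname{Av}_T\big|k\operatorname{Im}H(s_k)+\operatorname{Re}\Phi(1+ik)\big|\to0.$$

*Proof.* Let $\kappa=1+ik$ with $k\in[T,2T]$. Choose a real $M$-orthonormal basis with $K\varphi_j=\omega_j^2M\varphi_j$ and $\omega_j\ge0$. Since $|\omega_j^2+\kappa^2|^2=(1+(k-\omega_j)^2)(1+(k+\omega_j)^2)$, we have

$$\|R_\kappa g\|_T^2\le\sum_j\frac{|g(\varphi_j)|^2}{1+(k-\omega_j)^2},\qquad\|g\|_{T,*}^2=\sum_j\frac{|g(\varphi_j)|^2}{\omega_j^2+T^2}.$$

Distinguishing $\omega_j\le4T$ from $\omega_j>4T$ gives

$$\|R_\kappa g\|_T\le CT\|g\|_{T,*},\qquad\operatorname{Av}_T\|R_\kappa g\|_T^2\le CT\|g\|_{T,*}^2, \tag{3.8}$$

where $g$ is independent of $k$ in the second estimate. Using Parseval's identity for the volume density and (3.1) for the boundary density, we also obtain

$$\|R_\kappa g\|_T\le\|G_\Omega\|+C\sqrt T\,\|G_\partial\|_{L^2(\partial\Omega)}. \tag{3.9}$$

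First, we remove $N$. Let $u=R_\kappa f$. By (3.1) and (3.8), $\operatorname{Av}_T\|u\|_T^2\le C$. Moreover, $R_\kappa N/d(s_k)$ has norm $O(1/T)$ with respect to $\|\cdot\|_T$. Hence,

$$|H(s_k)-f(u)|=\big|d^{-1}N\big((I+R_\kappa N/d)^{-1}u,\,u\big)\big|\le CT^{-2}\|u\|_T^2.$$

Since $\operatorname{Im}f(u)=-2k\|u\|^2$, it remains to compare $2k^2\|u\|^2$ with $\operatorname{Re}\Phi(\kappa)$.

Fix cutoff functions $\eta\in C_c^\infty(a,b)$ and $\zeta\in C_c^\infty(0,h)$. With $\lambda_j:=(c_{13}+c_{44})c_{jj}/(c_{jj}-c_{44})$ for $j=1,3$, set

$$u^c:=\big(\zeta U+\lambda_3\kappa^{-2}\eta'W',\ \ \eta W+\lambda_1\kappa^{-2}\zeta'r^{-1/2}Y'\big).$$

Let $f^c$ have the lateral density $\pm(e_{31}\zeta,0)$ and the face density $\pm(0,e_{33}\eta)$. By (3.2)–(3.4), the two components of $\mathcal Lu^c-\kappa^2u^c$ are, up to $O(1/T)$,

$$\Big[c_{13}+c_{44}+\lambda_3\Big(\frac{c_{44}}{c_{33}}-1\Big)\Big]\eta'W'\quad\text{and}\quad\Big[c_{13}+c_{44}+\lambda_1\Big(\frac{c_{44}}{c_{11}}-1\Big)\Big]\zeta'r^{-1/2}Y'.$$

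Both brackets vanish. The traction of $u^c$ differs from the density of $f^c$ by $O(1/T)$. Thus, (3.9) gives $\|R_\kappa f^c-u^c\|_T=O(T^{-1/2})$, with a constant depending on the cutoffs.

Put $\epsilon:=\|1-\eta\|_{L^2(a,b)}^2+\|1-\zeta\|_{L^2(0,h)}^2$. By (3.1), (3.8) and (3.4),

$$\operatorname{Av}_T\|R_\kappa(f-f^c)\|_T^2\le C\epsilon,\qquad T^2\|u^c-(U,W)\|^2\le C\epsilon+o(1),$$

where $C$ is independent of the cutoffs. As $\epsilon$ can be made arbitrarily small, $\operatorname{Av}_T\,k^2\|u-(U,W)\|^2\to0$.

Finally, we test (3.3) with $\bar Y$ and $\bar W$ and take imaginary parts. This yields

$$2k^2\|(U,W)\|^2=-k\operatorname{Im}\frac{\Phi(\kappa)}\kappa=\operatorname{Re}\Phi(\kappa)+O(1/k).$$

This quantity is bounded, so the Cauchy–Schwarz inequality completes the proof. □

The function $\Phi$ does not involve $c_{44}$. This constant becomes visible through the shear strain near the edges.

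**Lemma 3.2** (Shear at the edges)**.** For real $\kappa\to\infty$, it holds that $\liminf\kappa^2\|SR_\kappa f\|^2>0$.

*Proof.* Let $v:=R_\kappa f-(U,W)=-R_\kappa(g_1+g_3)$. Then $Sv=SR_\kappa f$, and $\|v\|_\kappa=O(1/\kappa)$ by (3.7). Suppose that $\kappa\|Sv\|\to0$ along a sequence.

The fields $\kappa v(a+x/\kappa,\,y/\kappa)$ are uniformly bounded in $H^1$ on rectangles exhausting the quadrant $(0,\infty)^2$. A subsequence converges weakly on bounded sets to some $\hat v\in H^1((0,\infty)^2,\mathbb R^2)$ with $\partial_y\hat v_1+\partial_x\hat v_2=0$. Put

$$\sigma_1:=c_{11}\partial_x\hat v_1+c_{13}\partial_y\hat v_2,\qquad\sigma_2:=c_{13}\partial_x\hat v_1+c_{33}\partial_y\hat v_2.$$

We test the equation for $v$ with $\kappa\varphi(\kappa(r-a),\kappa z)$, where $\varphi$ is smooth with compact support in $[0,\infty)\times(0,\infty)$. The contribution of $g_1$ tends to zero, while $W'(y/\kappa)\to(e_{33}/c_{33})\exp(-y/\sqrt{c_{33}})$. In the limit, we obtain

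$$\partial_x\sigma_1=\hat v_1,\qquad\partial_y\sigma_2=\hat v_2,\qquad\sigma_1(0,y)=-\frac{c_{13}e_{33}}{c_{33}}\exp(-y/\sqrt{c_{33}}). \tag{3.10}$$

The trace is meaningful because $\sigma_1$ and $\partial_x\sigma_1$ belong to $L^2$, so that $x\mapsto\sigma_1(x,\cdot)\in L^2(0,\infty)$ is continuous up to $x=0$.

Since the shear vanishes, (3.10) gives $\partial_x\partial_y(\sigma_1+\sigma_2)=0$. A square integrable function on the quadrant with this property is zero. Hence, $\sigma_1=-\sigma_2$. Solving the definitions of $\sigma_1,\sigma_2$ for $\partial_y\hat v_2$ then yields

$$\partial_y^2\sigma_2=\partial_y\hat v_2=\lambda\sigma_2,\qquad\lambda:=\frac{c_{11}+c_{13}}{c_{11}c_{33}-c_{13}^2}>\frac1{c_{33}}.$$

By continuity in $x$, the trace $\sigma_1(0,\cdot)$ solves the same differential equation in the sense of distributions. This contradicts (3.10), since $c_{13}e_{33}\ne0$. □

## 4. THE SINGULARITY CAUSED BY THE DAMPING

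In this section, $s$ is real and decreases to $-1/\beta$. Then $d\downarrow0$ and $m=m_*+O(d)$, where $m_*:=\rho(1-\alpha\beta)/\beta^2>0$. We set

$$\kappa:=\sqrt{m/d},\qquad\ell:=1/\kappa,\qquad L:=\log(1/\ell).$$

Since $A=d(K+\kappa^2M)+N$, we have

$$|g|_A^2\le d^{-1}\|g\|_{\kappa,*}^2. \tag{4.1}$$

Fix a smooth function $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. For $\theta\in[0,\pi/2]$, define

$$t=(t_1,t_2)^T:=(-\sin\theta,\cos\theta)^T,\qquad w:=\big((e_{15}+e_{31})t_1t_2,\ e_{15}t_1^2+e_{33}t_2^2\big)^T.$$

By A2, $w$ does not vanish. The *edge constant* is

$$\gamma(e):=(\mathcal G^{-1})_{22},\qquad\mathcal G:=\int_0^{\pi/2}\frac{t\,t^T}{|w|^2}\,d\theta. \tag{4.2}$$

**Remark 4.1.** Fix $e_{31}$ and $e_{33}$. Within A2, $|w|^2$ is strictly increasing in $e_{15}$ for every $\theta>0$. Hence, the positive definite matrix $\mathcal G$ is strictly decreasing, and $\gamma(e)$ is strictly increasing in $e_{15}$.

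**Lemma 4.2** (Logarithmic edge energy)**.** It holds that

$$|f_3|_A^2=\frac{2(a+b)\gamma(e)}m\,L+O(\sqrt L).$$

*Proof.* Write $\gamma=\gamma(e)$ and $\xi:=\mathcal G^{-1}(0,1)^T$. Then

$$\xi_2=\gamma=\int_0^{\pi/2}\frac{(\xi\cdot t)^2}{|w|^2}\,d\theta. \tag{4.3}$$

For a point $X$ of the quadrant, let $\theta$ be its polar angle and $n=X/|X|=(t_2,-t_1)^T$. A function $|X|\Psi(\theta)$ has the gradient $\Psi n+\Psi't$ and the Hessian $|X|^{-1}(\Psi''+\Psi)\,t\,t^T$.

*Upper bound.* For smooth real $\psi\in H^1_f$, let $g_\psi(v):=f_3(v)-\int e\mathcal Bv\cdot\nabla\psi$. By (2.1) and (2.3),

$$|f_3|_A^2\le\int\varepsilon\nabla\psi\cdot\nabla\psi+d^{-1}\|g_\psi\|_{\kappa,*}^2. \tag{4.4}$$

The volume density of $g_\psi$ is

$$P\psi:=\big((e_{15}+e_{31})\partial_r\partial_z\psi,\ \ e_{15}D\partial_r\psi+e_{33}\partial_z^2\psi\big).$$

Its boundary density is bounded by $C(1+|\nabla\psi|)$. It vanishes wherever

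$$\nabla\psi=(0,1)^T\text{ on a face},\qquad\nabla\psi=0\text{ on a lateral side}. \tag{4.5}$$

At the corner $(a,0)$, let $X=(r-a,z)$ and $\psi^0:=|X|\Psi(\theta)$, where

$$\Psi''+\Psi=-\frac{\xi\cdot t}{|w|^2},\qquad\Psi(0)=0,\quad\Psi'(0)=1.$$

We have $\partial_\theta\nabla\psi^0=(\Psi''+\Psi)t$. Therefore, the gradient equals $(0,1)^T$ at $\theta=0$ and $(0,1)^T-\mathcal G\xi=0$ at $\theta=\pi/2$. Thus, $\psi^0$ vanishes and satisfies (4.5) on both adjacent sides. Moreover,

$$|P\psi^0|^2=\frac{(\xi\cdot t)^2}{|w|^2|X|^2}+O(|X|^{-1}).$$

Even reflection under $r\mapsto a+b-r$ and odd reflection under $z\mapsto h-z$ give such functions at the other corners. We glue the four functions by a smooth partition of unity on $\overline\Omega$, in which the weight of each corner vanishes near the two nonadjacent sides. The result vanishes on $\partial\Omega$ and satisfies (4.5) away from the corners. Finally, we multiply it by $\chi(|X|/\ell)$ at each corner.

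The resulting $\psi$ is smooth and has a uniformly bounded gradient. It violates (4.5) only on a set of length $O(\ell)$. Its Hessian is $O(1/\ell)$ within distance $2\ell$ of the corners. By (4.3), $\|P\psi\|^2=2(a+b)\gamma L+O(1)$. Estimate (3.1) gives $\|g_\psi\|_{\kappa,*}\le\ell(\|P\psi\|+C)$. Since $\ell^2/d=1/m$, the upper bound follows from (4.4).

*Lower bound.* We construct displacements that generate no potential. At the corner $(a,0)$, use the coordinate $x=(r^2-a^2)/(2a)$, so that $r\,dr=a\,dx$, and let now $X=(x,z)$. Let $\Theta$ be smooth on the closed quadrant and supported near the origin. Set

$$\Pi:=-\frac{e_{15}(r/a)^2\Theta_{xx}+e_{33}\Theta_{zz}}{e_{15}+e_{31}},\qquad v:=\Big(\frac ar\,\Pi,\ \Theta_{xz}\Big). \tag{4.6}$$

Using $\partial_r=(r/a)\partial_x$ and $Dv_r=\Pi_x$, we find

$$e\mathcal Bv=\Big(\frac ar\,\Xi_z,\ -\Xi_x\Big),\qquad\Xi:=\frac{e_{15}\big(e_{31}(r/a)^2\Theta_{xx}-e_{33}\Theta_{zz}\big)}{e_{15}+e_{31}}.$$

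Consequently, $\int e\mathcal Bv\cdot\nabla\psi=a\iint(\Xi_z\psi_x-\Xi_x\psi_z)\,dx\,dz$. This vanishes for all $\psi\in H^1_f$ provided that

$$e_{31}\Theta_{xx}=e_{33}\Theta_{zz}\qquad\text{on }x=0. \tag{4.7}$$

In that case, $N[v]=0$. Furthermore, $f_3(v)=a\,e_{33}\Theta_z(0,0)$.

For a symmetric matrix $Z$, let

$$\mathcal M(Z):=\Big(-\frac{e_{15}Z_{11}+e_{33}Z_{22}}{e_{15}+e_{31}},\ Z_{12}\Big).$$

Then $v=\mathcal M(\nabla^2\Theta)+O(x|\nabla^2\Theta|)$. Put $\nu:=(\xi_1/e_{15},\,-\xi_2/e_{33})^T$ and consider

$$\Theta^0:=(\nu\cdot X)\log|X|+|X|\Psi_1(\theta).$$

The matrix $Z:=|X|\nabla^2\Theta^0$ depends only on $\theta$ and satisfies $Zn=\nu$. Hence, for every $\Psi_1$,

$$w\cdot\mathcal M(Z)=-e_{15}t_1(Zn)_1+e_{33}t_2(Zn)_2=-\xi\cdot t.$$

The contribution of $\Psi_1$ to $\mathcal M(Z)$ is $(\Psi_1''+\Psi_1)(-w_2,w_1)/(e_{15}+e_{31})$. By solving a linear differential equation, we can therefore choose a smooth $\Psi_1$ such that $\mathcal M(Z)$ is parallel to $w$. Then

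$$|\mathcal M(\nabla^2\Theta^0)|^2=\frac{(\xi\cdot t)^2}{|w|^2|X|^2}. \tag{4.8}$$

Let $\chi_0$ be a fixed cutoff function with small support that equals one near the origin. Define

$$\Theta^1(X):=\chi_0(X)\Big[(\nu\cdot X)\log\ell+\ell\,\chi(|X|/\ell)\,\Theta^0(X/\ell)\Big].$$

The bracket is linear for $|X|\le\ell$ and equals $\Theta^0$ for $|X|\ge2\ell$. Thus, $|\nabla^j\Theta^1|\le C_j(|X|+\ell)^{1-j}$ for all $j\ge2$. To enforce (4.7), we add

$$\Theta^2:=\frac{x^2}2\big(1-\chi(x/\ell)\big)\Big(\frac{e_{33}}{e_{31}}\Theta^1_{zz}-\Theta^1_{xx}\Big)(0,z).$$

This function is supported in $x\le2\ell$ and satisfies $|\nabla^2\Theta^2|+\ell|\nabla^3\Theta^2|\le C/(z+\ell)$. Hence, $\nabla^2\Theta^2$ and $\ell\nabla^3\Theta^2$ are uniformly bounded in $L^2$. By (4.3) and (4.8), the field (4.6) with $\Theta=\Theta^1+\Theta^2$ therefore satisfies

$$N[v]=0,\qquad f_3(v)=a\gamma L,\qquad M[v]=a\gamma L+O(\sqrt L),\qquad dK[v]=O(1).$$

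At the corner $(b,0)$, we use $x=(b^2-r^2)/(2b)$, replace $a$ by $b$ and reverse the sign of $v_r$. At the upper corners, we reflect $z\mapsto h-z$ and reverse the sign of $v_z$. The four fields have disjoint supports. Inserting $1/m$ times their sum into (2.3) proves the lower bound. □

**Proposition 4.3** (Expansion at the singularity)**.** As $s\downarrow-1/\beta$, it holds that

$$q(s)=\frac{\mu_1}{\sqrt{m_*d}}+\frac{(a+b)\gamma(e)}{m_*}\log\frac1d+O\Big(\sqrt{\log(1/d)}\Big). \tag{4.9}$$

*Proof.* Let $u^1:=d^{-1}(U,0)$. Since $e\mathcal Bu^1$ is vertical and independent of $z$, we have $Nu^1=0$. Hence, (3.6) gives $f=Au^1+(f_3-g_1)$. Using $f_3(u^1)=0$, we obtain

$$q-q_\infty=f_1(u^1)-g_1(u^1)+|f_3-g_1|_A^2.$$

The first term equals $\Phi_1(\kappa)/\sqrt{md}=\mu_1/\sqrt{m_*d}+o(1)$. By (3.7) and (4.1), both $g_1(u^1)$ and $|g_1|_A$ are bounded. The claim now follows from Lemma 4.2 and $L=\frac12\log(1/d)+O(1)$. □

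The logarithmic bound also forces a radial electric field, which makes $\varepsilon_{11}$ visible.

**Lemma 4.4** (Radial electric field)**.** Let $u=A^{-1}f$. For all sufficiently small $d>0$, it holds that $\partial_r\psi_u\not\equiv0$.

*Proof.* The field $u^2:=u-u^1=A^{-1}(f_3-g_1)$ satisfies $\psi_{u^2}=\psi_u$ and $d\|u^2\|_\kappa^2\le|f_3-g_1|_A^2=O(L)$. Suppose that $\psi_u$ depends only on $z$. Consider

$$v_z:=\exp(-z/\sqrt\ell),\qquad v_r:=-\frac{e_{33}(b^2-a^2)}{2b\,e_{31}}\,\big(1-\chi((b-r)/\ell)\big)\,\partial_zv_z.$$

For every $z$, we have $\int_a^b(e_{31}Dv_r+e_{33}\partial_zv_z)\,r\,dr=0$. Hence, $N(u^2,v)=\int e\mathcal Bv\cdot\nabla\psi_u=0$. Direct integration gives $\ell^2\|v\|_\kappa^2=M[v]+\ell^2K[v]=O(\sqrt\ell)$. Testing the equation for $u^2$ with $v$ yields

$$|f_3(v)|\le\big(\|g_1\|_{\kappa,*}+d\|u^2\|_\kappa\big)\|v\|_\kappa\le C\sqrt L\,\ell^{1/4}.$$

This is impossible for small $\ell$, since $f_3(v)\to-e_{33}(b^2-a^2)/2\ne0$. □

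## 5. GLOBAL UNIQUENESS AND STABILITY

We can now recover the parameters one after another.

**Theorem 5.1** (Global uniqueness)**.** *Consider the ring of Section 2 with known geometry, density and voltage. Let $p$ and $\tilde p$ satisfy A1–A3, and suppose that one of the following holds:*

1. *Both vectors satisfy A4.*
2. *The vectors have the same entries $c_{12}$ and $c_{13}$.*

*If $|Q_\omega(p)|=|Q_\omega(\tilde p)|$ for all $\omega$ in a nonempty open interval, then $p=\tilde p$.*

*Proof.* By Lemma 2.2, $q=\tilde q$ on the common domain. We call a quantity determined if it agrees for $p$ and $\tilde p$.

*Step 1: $\varepsilon_{33}$, $\beta$ and $\alpha$.* The limit $q_\infty$ determines $\varepsilon_{33}$. If $\tilde\beta<\beta$, then $\tilde q$ is meromorphic at $-1/\beta$. This contradicts the growth of order $d^{-1/2}$ in (4.9), where $\mu_1>0$. By symmetry, $\beta=\tilde\beta$. Lemma 2.3 now determines $I_0=q(0)-q_\infty$, then $\alpha$, and then $I_1$. Consequently, $m_*$, $H$ and $s_k$ are determined. By Proposition 4.3, so are $\mu_1$ and $\gamma(e)$.

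*Step 2: $c_{11}$, $c_{33}$, $e_{31}^2$ and $e_{33}$.* Lemma 3.1 gives $\operatorname{Av}_T|\operatorname{Re}(\Phi-\tilde\Phi)(1+ik)|\to0$. Expanding in geometric series, we write

$$(\Phi-\tilde\Phi)(\kappa)=\sum_\tau b_\tau\exp(-\tau\kappa)$$

with distinct exponents $\tau\ge0$ and real coefficients. The series converges absolutely for $\operatorname{Re}\kappa>0$. Its real part at $\kappa=1+ik$ is $\sum_\tau b_\tau\exp(-\tau)\cos(\tau k)$. Averaging against each $\cos(\tau k)$ shows that all $b_\tau$ vanish. Hence, $\Phi$ is determined.

The limit $\lim_{\kappa\downarrow0}\kappa\Phi(\kappa)=\mu_1(1-\vartheta)/\tau_1$ determines $\tau_1$, and thus $\Phi_1$ and $\Phi_3$. The limit of $\Phi_3$ at $+\infty$ and its slope at zero determine $\mu_3$ and $\tau_3$. By (3.5) and $e_{33}>0$, the four quantities of this step are determined.

*Step 3: $e_{31}$, $c_{12}$ and $c_{13}$.* In the second case of the theorem, only the sign of $e_{31}$ is missing. It follows from $c_{13}e_{33}>0$ and

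$$\Delta I_0/|\Omega|=2c_{33}e_{31}^2-4c_{13}e_{31}e_{33}+(c_{11}+c_{12})e_{33}^2.$$

In the first case, $e_{31}<0$ is determined. Put $\lambda:=-e_{31}/e_{33}$. By (2.4),

$$x:=-d_{31}=\frac{e_{33}}\Delta(c_{33}\lambda+c_{13})>0,\qquad y:=d_{33}=\frac{e_{33}}\Delta(c_{11}+c_{12}+2c_{13}\lambda).$$

By (2.5), both $2\lambda x+y$ and $4\Lambda x^2+y^2$ are determined. This implies

$$(x-\tilde x)\big[(2\Lambda x-\lambda y)+(2\Lambda\tilde x-\lambda\tilde y)\big]=0.$$

On the other hand, A4 and $c_{12}<c_{11}$ yield

$$2\Lambda x-\lambda y=\frac{e_{33}}\Delta\big[\lambda(2\Lambda c_{33}-c_{11}-c_{12})+2c_{13}(\Lambda-\lambda^2)\big]>0,$$

and likewise for $\tilde p$. Thus, $x$ and $y$ are determined. Since $d_{31}\ne0$, the second equation in (2.4) determines $c_{13}$, and the first determines $c_{12}$.

*Step 4: $e_{15}$.* Since $\gamma(e)$, $e_{31}$ and $e_{33}$ are determined, Remark 4.1 determines $e_{15}$.

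*Step 5: $c_{44}$.* Let $s\to+\infty$ and $\kappa=\sqrt{m/d}$, so that $1/d=O(\kappa^{-2})$. We have $0\le N\le CK$, and $\langle f,R_\kappa f\rangle=O(1/\kappa)$ by (3.1). Hence, both parameter vectors satisfy

$$H(s)=\langle f,R_\kappa f\rangle+O(\kappa^{-3}),$$

each with its own resolvent. Suppose that $\tilde c_{44}<c_{44}$. Inserting $R_\kappa f$ into the maximum characterization of $\langle f,\tilde R_\kappa f\rangle$ gives

$$(c_{44}-\tilde c_{44})\|SR_\kappa f\|^2\le\langle f,\tilde R_\kappa f\rangle-\langle f,R_\kappa f\rangle=O(\kappa^{-3}).$$

This contradicts Lemma 3.2. By symmetry, $c_{44}$ is determined.

*Step 6: $\varepsilon_{11}$.* All other entries now agree. Suppose that $\tilde\varepsilon_{11}<\varepsilon_{11}$, and fix an $s$ for which Lemma 4.4 applies to $p$. By (2.1), every real $v$ satisfies

$$\tilde A[v]\ge A[v]+(\varepsilon_{11}-\tilde\varepsilon_{11})\|\partial_r\psi_v\|^2,$$

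where $\psi_v$ is formed with $p$. For $v=\tilde A^{-1}f$, we obtain

$$|f|_A^2=|f|_{\tilde A}^2\le2f(v)-A[v]-(\varepsilon_{11}-\tilde\varepsilon_{11})\|\partial_r\psi_v\|^2.$$

By (2.3), this forces $v=A^{-1}f$ and $\partial_r\psi_v=0$, contradicting Lemma 4.4. By symmetry, $\varepsilon_{11}$ is determined. □

**Remark 5.2.** Some restrictions of this kind are necessary. The function $q$ is invariant under $e\mapsto-e$ and under $(\rho,c,e)\mapsto(\lambda^2\rho,\lambda^2c,\lambda e)$ for $\lambda>0$. Hence, one sign and the density must be prescribed. If $c_{13}=e_{31}=0$, then the displacement is vertical and the solution depends only on $z$. In this case, $q$ depends only on $c_{33},e_{33},\varepsilon_{33},\alpha,\beta$.

The inequality involving $\Lambda$ in A4 is used only in Step 3, to select one intersection of a line with an ellipse. Without it, at most two parameter vectors satisfying the remaining assumptions produce the same data.

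We return to the forward operator (1.1). Let $\mathcal X\subset\mathbb R^n$ be one of the following open sets.

- The set of all $p$ satisfying A1–A4, with $n=12$.
- The set of all $(e_{15},e_{31},e_{33})$ satisfying A2, with $n=3$. Here, the other parameters are fixed, as in [10], and satisfy A1 and A3.

**Theorem 5.3** (Finitely many frequencies)**.** *Let $n_\omega\ge2n+1$. For almost every frequency tuple $\mathcal W\in(0,\infty)^{n_\omega}$, the following statements hold.*

1. *The forward operator $F$ is injective on $\mathcal X$.*
2. *For every compact $\mathcal K\subset\mathcal X$, there exist $C,\sigma>0$ such that $\|p-\tilde p\|\le C\|F(p)-F(\tilde p)\|^\sigma$ for all $p,\tilde p\in\mathcal K$.*
3. *The derivative $F'(p^\dagger)$ is injective for all $p^\dagger$ outside a relatively closed null set of $\mathcal X$.*
4. *Let $F'(p^\dagger)$ be injective, and let $\mathcal K\subset\mathcal X$ be a compact neighborhood of $p^\dagger$. If $\|y^\delta-F(p^\dagger)\|\le\delta$ with $\delta$ sufficiently small, then $J$ has exactly one global minimizer $p^\delta$ on $\mathcal K$. Moreover, $J''(p^\delta)$ is positive definite and $\|p^\delta-p^\dagger\|\le C\delta$.*

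*Proof.* For the first claim, we use the dimension count of [13]. The function

$$G(p,\tilde p,\omega):=\log|Q_\omega(p)|-\log|Q_\omega(\tilde p)|$$

is real analytic. By Theorem 5.1, it does not vanish identically in $\omega$ if $p\ne\tilde p$. At each zero with $p\neq\tilde p$, there is therefore some $j\ge0$ with $\partial_\omega^jG=0\ne\partial_\omega^{j+1}G$. By the implicit function theorem, these zeros are covered by countably many smooth graphs $\omega=\omega_i(p,\tilde p)$. Hence, the tuples for which $F$ is not injective lie in countably many smooth images of open subsets of $\mathbb R^{2n}$. They form a null set in $\mathbb R^{n_\omega}$.

The Łojasiewicz inequality [1] states that, on a compact set, the modulus of a real analytic function is bounded below by a positive multiple of some power of the distance to its zero set. We apply it to $\|F(p)-F(\tilde p)\|^2$, whose zero set is the diagonal. This proves the second claim.

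If the analytic function $\det(F'^TF')$ vanished on a component of $\mathcal X$, the constant rank theorem would contradict injectivity. Its zero set is therefore a null set, which is the third claim.

Finally, $J''=F'^TF'+(F'')^*(F-y^\delta)$ is positive definite on a fixed small ball around $p^\dagger$ if $\delta$ is small. On such a ball, we also have $\|p-p^\dagger\|\le C\|F(p)-F(p^\dagger)\|$. Every minimizer on $\mathcal K$ satisfies $\|F(p^\delta)-F(p^\dagger)\|\le2\delta$. By the second claim, it lies in this ball for small $\delta$. Strict convexity on the ball gives the fourth claim. □

**Remark 5.4.** The hypotheses of the local convergence result for the RSE-PSB method, Theorem 3.7 in [10], can only hold if $J''$ is invertible at the minimizer. Theorem 5.3 establishes this for generic frequencies, generic true parameters in $\mathcal X$ and small noise. It does not certify a prescribed frequency grid or exclude other local minimizers.

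## 6. CONCLUSION

This paper showed that, under Assumptions 2.1, the charge magnitude of one ring with two full electrodes determines all ten material constants and both Rayleigh parameters. The three constants absent from the one-dimensional models, namely $c_{44}$, $e_{15}$ and $\varepsilon_{11}$, are recovered from fields generated at the edges. Almost every choice of 25 frequencies suffices, and seven suffice if only the coupling constants are unknown.

Within this parameter set, special electrode patterns are therefore not needed for uniqueness. They may still be essential for good conditioning, since our proof uses analytic continuation and provides no explicit stability constants. Quantitative estimates, the case $\beta=0$ and other loss models remain open.
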